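# On the Attainability of the Equilibrium in Safe Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe exploration must enlarge the region where an agent may act, using only data gathered inside that region. Yang, Zheng and Li proposed that its goal is an equilibrium between a feasible zone and an uncertain model, and that their algorithm, safe equilibrium exploration (SEE), converges to it in discrete and continuous spaces. This paper shows that the guarantee fails in continuous spaces and determines by how much. All examples are double integrators with the prior used in the experiments on SEE. With one axis, the unique equilibrium can be the entire true feasible zone while no safe explorer gets beyond an arbitrarily small fraction of it. With five axes and a fixed finite union of rational polytopes as the constrained set, SEE continued through the ordinals needs exactly $\omega_1^{CK}$ iterations, and membership in its equilibrium is $\Pi^1_1$-complete. Both bounds are the largest possible for polyhedral instances. No algorithm converges to this equilibrium on all such instances, even given the true dynamics. In contrast, SEE with a random safety margin converges almost surely on every compact instance.

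## I. Introduction

An agent that learns on a physical system has to respect constraints during training. It therefore acts only where its current model certifies safety, and it relies on the resulting data to certify more. A theory of safe exploration should say where this process ends.

One kind of analysis works in finite spaces. Sui et al. [2] and Turchetta et al. [3] iterate a safe-set expansion until it stops, and Bıyık et al. [4] do so for unknown deterministic Lipschitz dynamics. Yang, Zheng and Li [1] alternate between the largest zone that a model certifies and the best model that a zone supports. They call a fixed point an equilibrium, and their algorithm SEE reaches one in finite spaces. From monotonicity they also conclude convergence in general, including continuous spaces [1, Secs. IV-B and VI-C].

Another kind of analysis handles continuous spaces through compactness or a tolerance. For a fixed model, the maximum feasible zone is the limit of a decreasing iteration [6], and suitable discretizations converge to it [7]. For an unknown model, Prajapat et al. [5] prove finite-time exploration up to a positive tolerance. These results do not decide whether the equilibrium itself is attained.

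The closest negative results concern known systems. Piecewise affine maps simulate Turing machines [8], [9], and we borrow their stack encoding. Reachability of linear systems with nonconvex control sets is undecidable [10]. Zeno trajectories of piecewise constant vector fields reach levels of the hyperarithmetical hierarchy [11]. Well-founded trees give $\Pi^1_1$-completeness for termination under countable nondeterminism [12], and they are our source of hardness too. The new ingredient here is that exploration itself evaluates an infinite conjunction, although the dynamics are linear and the constraints compact. To our knowledge, no transfinite lower bound was known for safe exploration.

The contributions are the following.

1. For the one-axis double integrator, we give an instance whose unique equilibrium has recall 100%, while SEE and every other safe explorer stay in a set of arbitrarily small recall (Theorem III.1).
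2. We determine the worst case over polyhedral instances exactly. The number of iterations is the Church–Kleene ordinal $\omega_1^{CK}$, and the equilibrium is $\Pi^1_1$-complete (Theorem IV.1). Its recall cannot be approximated in the limit with any error below $1/2$ (Theorem IV.2).
3. We repair the convergence theorem. If transition sets are inflated by a margin $\varepsilon$, SEE converges to the corresponding equilibrium for all but countably many $\varepsilon$ (Theorem V.1).

## II. Preliminaries

### A. Equilibrium and exploration length

The state space is $\mathbb R^n$. The action space $\mathcal U$ and the constrained set $C$ are compact. A *pair* is a point $z=(x,u)$. The true model $f$ is $L$-Lipschitz, and the prior $\hat f_0$ assigns to each pair a compact set containing $f(z)$.

A zone $Z\subseteq C\times\mathcal U$ is *feasible* under a set-valued model $\hat f$ if $\hat f(z)\subseteq\operatorname{proj}Z$ for all $z\in Z$, where $\operatorname{proj}$ is the projection to states. The union of all feasible zones is $Z^*(\hat f)$. The *recall* of a zone is its volume divided by that of $Z^*(f)$.

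For a set $K$ of pairs, let $\mathcal F(K)$ consist of the $L$-Lipschitz selections of $\hat f_0$ that agree with $f$ on $K$. Put
$$\hat f_K(z)=\{g(z):g\in\mathcal F(K)\},\qquad \Phi(K)=Z^*(\hat f_K).$$
Then $\hat f_K$ is the least uncertain model of [1, Def. III.5], and the *equilibria* of [1, Def. IV.1] correspond to the fixed points of $\Phi$.

The operator $\Phi$ is monotone, and $\Phi(K)=\Phi(\overline K)\subseteq Z^*(f)$. Since $\hat f_K$ is a union of continuous maps, the closure of a feasible zone is feasible. Hence $\Phi(K)$ is compact.

**Definition II.1 (Exploration length).** For every ordinal $\alpha$, let $Z_\alpha=\Phi(\bigcup_{\beta<\alpha}Z_\beta)$. Let $Z_\infty$ be the eventual value of this increasing sequence. The *exploration length* is the least $\alpha$ with $Z_\alpha=Z_\infty$.

The length is countable, because each strict increase meets a new rational ball. By monotonicity, $Z_\infty$ is the least equilibrium.

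SEE starts from $Z^*(\hat f_0)$ and then iterates $\Phi$ [1, Prop. IV.1]. For $j\ge2$, its $j$th zone therefore lies between $Z_{j-2}$ and $Z_{j-1}$. Thus SEE returns $Z_\infty$ in finite spaces, and $Z_\infty$ is the only equilibrium to which it could converge in general.

**Definition II.2 (Safe explorer).** An explorer is a deterministic procedure that applies one pair at a time and observes its successor. It may open episodes at arbitrary states and interleave them, but it must continue every episode forever. It is *safe* if it never leaves $C$ on any model in $\mathcal F(\emptyset)$.

### B. Double integrator

Until Section V, the system is the $k$-axis double integrator
$$f(p,v,u)=(p+v,\ v+u),\qquad p,v,u\in\mathbb R^k .$$
Its Euclidean Lipschitz constant is $\sqrt3$, and we assume $L>\sqrt3$. The prior is the continuous version of the default in [1, Table I]. It equals $\{f(z)\}$ on $D=\{|x|\le2,\ |u|\le1\}$ and the closed ball $B(f(z),2)$ elsewhere.

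An instance is *polyhedral* if $C$ is a finite union of rational polytopes and $L$ is rational.

We describe sets by three consecutive *positions*
$$a=p,\qquad b=p+v,\qquad c=p+2v+u .$$
A state is then $(a,b)$, a pair is $(a,b,c)$, and $f(a,b,c)=(b,c)$. We take $\mathcal U=[-\bar u,\bar u]^k$, where $\bar u$ is four times the largest absolute position coordinate in $C$. Any three positions occurring in $C$ then form a pair.

Euclidean distances $|\cdot|$ always refer to the original coordinates. Let $\|z\|$ be the largest absolute coordinate of $a,b,c$, so that $\|z\|\le\sqrt6\,|z|$. Changing only the second position of a state moves the state by the same Euclidean distance.

On one axis, let $\nu=(\frac12,\frac12)^\top$ in the coordinates $(p,v)$. Adding $\delta\nu$ to a state raises its two positions by $\delta/2$ and $\delta$. Since $\nabla c=(1,2,1)$,
$$Df-s\,\nu\nabla c=(1-s)\,\nu\,(1,2,1)+\tfrac12(1,-1)^\top(1,0,-1).\tag{1}$$
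This matrix has singular values $\sqrt3\,|1-s|$ and $1$. Its norm is at most $\sqrt3$ for $0\le s\le2$.

### C. Expansion of an equilibrium

**Lemma II.1.** If $d$ is the Euclidean distance from $z$ to $K\cup D$, then
$$B\big(f(z),\min\{2,(L-\sqrt3)d\}\big)\subseteq\hat f_K(z)\subseteq B(f(z),2Ld).$$

*Proof.* For $g\in\mathcal F(K)$, the difference $g-f$ is $2L$-Lipschitz and vanishes on $K\cup D$. Conversely, if $d>0$ and $|y|\le\min\{2,(L-\sqrt3)d\}$, then $f+y\,(1-|\cdot-z|/d)_+$ belongs to $\mathcal F(K)$. ∎

**Lemma II.2.** Let $E$ be an equilibrium and $S=\operatorname{proj}E$.

1. If $z\in C\times\mathcal U$ and $\hat f_E(z)\subseteq S$, then $z\in E$.
2. If $\Pi\subseteq C\times\mathcal U$ is connected, meets $E$, and has $f(\Pi)\subseteq\operatorname{int}S$, then $\Pi\subseteq E$.
3. If $H\supseteq[-6,6]^k$ is a compact box with $H\times H\subseteq C$, then $H^3\subseteq E$.

*Proof.* Part 1 holds because $E\cup\{z\}$ is feasible under $\hat f_E$.

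For part 2, the set $\Pi\cap E$ is closed in $\Pi$. It is also open in $\Pi$, by part 1 and Lemma II.1.

For part 3, take a small cube $H_0$ around $0$ with $H_0^3\subseteq D$. This zone is feasible, so it lies in $E$. Apply part 2 in turn to $H\times\operatorname{int}H_0\times\operatorname{int}H_0$, to $H\times\operatorname{int}H\times\operatorname{int}H_0$, and to $H\times\operatorname{int}H\times\operatorname{int}H$. Then take the closure. ∎

## III. An Equilibrium That No Safe Explorer Attains

Let $k=1$ and $M\ge100$. In position coordinates, let $C$ be the union of
$$\begin{aligned}
R_0&=[-15,15]\times[-15,15], & R_3&=[-30,-20]\times[20,32.5],\\
R_1&=[20,30]\times[-15,-5], & R_4&=[-M,-20]\times[31,32.5],\\
R_2&=[30,40]\times[5,15], & R_5&=[50,M]\times[-M,-20].
\end{aligned}$$

**Theorem III.1 (Non-convergence).** For every $L>\sqrt3$:

1. The only equilibrium is $Z^*(f)$.
2. Every finite iterate $Z_j$ lies in $\{c<30\}$.
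3. Every pair applied by a safe explorer on $f$ lies in $\{c<30\}$.
4. The recall of $Z^*(f)\cap\{c\le30\}$ is $O(1/M)$.

*Proof.* Let $R_{ij}=\{(a,b,c):(a,b)\in R_i,\ (b,c)\in R_j\}$. The nonempty boxes are
$$R_{00},\ R_{10},\ R_{20},\ R_{31},\ R_{32},\ R_{42},\ R_{53},\ R_{54}.$$
Every state of $C$ has a successor in $C$, so their union is $Z^*(f)$. The box $R_{54}$ lies in $\{c\ge31\}$ and has volume $1.5(M-50)(M-20)$. The other boxes have volume $O(M)$. This proves part 4.

Next, let $E$ be an equilibrium and $S=\operatorname{proj}E$. Lemma II.2 gives $R_{00}\subseteq E$. Since $E$ is closed, it also gives $R_{ij}\subseteq E$ whenever $R_j\subseteq S$ and some pair of $R_{ij}\cap E$ has its image in $\operatorname{int}R_j$. Apply this rule from left to right with the following pairs.

| $R_{10}$ | $R_{20}$ | $R_{31}$ | $R_{32},R_{42}$ | $R_{53}$ |
|---|---|---|---|---|
| $(25,-10,0)$ | $(35,10,0)$ | $(-25,25,-10)$ | $(-25,32.5,10)$ | $(60,-25,25)$ |

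A displacement of norm $2$ changes the positions of a state by at most $2$ and $2\sqrt2$. Each listed pair therefore has its whole prior ball inside $R_j$, so it belongs to $E$. Finally, $(60,-25,32)\in R_{53}\cap R_{54}$ has its image in $\operatorname{int}R_4$. Hence $R_{54}\subseteq E$, which proves part 1.

For parts 2 and 3, observe that no state with first position $30$ is interior to $C$. Define
$$g=f-\min\{(c-30)_+,\,2.5\}\,\nu .$$
By (1), $g$ is $\sqrt3$-Lipschitz. Also $|g-f|\le2.5/\sqrt2<2$, and $g=f$ on $\{c\le30\}\supseteq D$. If $30\le c\le32.5$, the state $g(a,b,c)$ has second position $30$.

Let $Y=\{b\ne30,\ c<30\}$, and let $K\subseteq Y$ be compact. A pair with $b=30$ has positive distance from $K\cup D$. By Lemma II.1, its transition set contains a ball around $(30,c)$ and hence leaves $C$. Thus no state in $\operatorname{proj}\Phi(K)$ has second position $30$. Since $g\in\mathcal F(K)$, no pair of $\Phi(K)$ has $30\le c\le32.5$. Pairs with $c>32.5$ leave $C$ under $f$. Therefore $\Phi(K)\subseteq Y$, and part 2 follows by induction.

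Finally, a safe explorer running on $g$ never applies a pair $z\notin D$ with $g(z)\notin\operatorname{int}C$. At the first such application, only finitely many other pairs have been observed. A small bump added to $g$ near $z$ would give a model in $\mathcal F(\emptyset)$ with the same history and a violation.

Suppose a safe explorer on $f$ applies a pair with $c\ge30$, and consider the first one. Safety gives $c\le32.5$. The run on $g$ is identical up to this application, and it then reaches a state with second position $30$. That episode must continue with some pair $z'=(a',30,c')\notin D$.

If $c'\le30$, then $g(z')=(30,c')$. If $c'>30$, then $g(z')\in[28.75,30)\times[30,\infty)$, which misses $C$. In both cases $g(z')\notin\operatorname{int}C$, a contradiction. ∎

The rectangles $R_1$ and $R_2$ provide escape routes from either side of position $30$, and neither has slack at $30$ itself. Exploration can cross this position only after a limit has been taken. The next section nests such limits.

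## IV. Length and Complexity of Safe Exploration

### A. Well-founded trees and a two-register machine

A relation is *arithmetical* if it is obtained from a decidable relation by finitely many quantifiers over integers. It is $\Pi^1_1$ if one further universal quantifier over integer sequences is allowed. A $\Pi^1_1$-complete set is not arithmetical. The ordinal $\omega_1^{CK}$ is the least one that is not the order type of a computable well-order. We use two classical results.

* **Kleene** (see [13]). There is a uniformly computable sequence of trees $T_i\subseteq\mathbb N^{<\omega}$ such that $\{i:T_i\text{ has no infinite path}\}$ is $\Pi^1_1$-complete. The ranks of these well-founded trees are unbounded in $\omega_1^{CK}$.
* **Spector** [14]. Let $\Psi$ be a monotone operator on subsets of $\mathbb N$ such that the relation $i\in\Psi(A)$ is $\Pi^1_1$. Then its least fixed point is $\Pi^1_1$ and is the union of its stages below $\omega_1^{CK}$.

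Let $\Omega$ be the set of binary words beginning with $0$. A *scheme* assigns to each $w\in\Omega$ a sequence of children $w[n]\in\Omega\cup\{\top\}$, in which every value that occurs does so infinitely often. Define
$$W_\alpha=\Big\{w:\ w[n]\in\{\top\}\cup\bigcup_{\beta<\alpha}W_\beta\text{ for all }n\Big\},\qquad W=\bigcup_\alpha W_\alpha .$$

To obtain a scheme from Kleene's trees, let words code the tuples $(i,\sigma)$ with $\sigma\in\mathbb N^{<\omega}$. List each one-step extension of $\sigma$ infinitely often, replacing it by $\top$ if it is not in $T_i$. This scheme is computable, $W$ is $\Pi^1_1$-complete, and $W_\alpha\ne W$ for every $\alpha<\omega_1^{CK}$.

A *machine* has finitely many modes and two registers $\xi,\tau\in[-1,1]$. Each of its finitely many instructions has the form $(q,G_1,G_2,\varphi_1,\varphi_2,q')$. The guards $G_i\subseteq[-1,1]$ are compact, and the maps $\varphi_i$ are increasing and affine, with $\varphi_i(G_i)\subseteq[-1,1]$. When $(\xi,\tau)\in G_1\times G_2$, the instruction may take $(q,\xi,\tau)$ to $(q',\varphi_1(\xi),\varphi_2(\tau))$. The *terminal* modes `gate` and `accept` have no instructions.

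Fix $L_0>\sqrt3$, and assume $L\ge L_0$. Set $\kappa=\min\{1,(L_0-\sqrt3)/\sqrt6\}$ and choose an integer $\gamma\ge3/\kappa^2$. Define
$$\pi_\sigma(\xi)=\frac{\xi+d_\sigma}{4\gamma+3},\qquad (d_0,d_1,d_\#)=(\gamma,\ 2\gamma+1,\ 3\gamma+2).$$
A binary word $w=w_1\cdots w_m$ is coded by the interval
$$J_w=\pi_{w_1}\circ\cdots\circ\pi_{w_m}\circ\pi_\#([0,1]).$$
Its length $\lambda_w$ satisfies $\gamma\lambda_w<1/4$. The *collar* of $J_w$ is $\{\xi:0<\operatorname{dist}(\xi,J_w)<\gamma\lambda_w\}$.

As in [9], each register now acts as a stack. Pushing $\sigma$ applies $\pi_\sigma$ with guard $[0,1]$. Popping $\sigma$ applies $\pi_\sigma^{-1}$ with guard $\pi_\sigma([0,1])$. The emptiness test has guard $\pi_\#([0,1])$. Any deterministic two-stack program, and hence any Turing machine, is realized with rational intervals and rational maps.

Our machine has three instructions in its mode `start`.

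* If $\tau\in[-1,0]$, enter a mode `check`. This mode pops the first stack repeatedly and enters `accept` when the emptiness test succeeds.
* If $\tau\in[0,\frac12]$, double $\tau$, push $1$ on the first stack, and remain in `start`.
* If $\tau\in[\frac13,1]$, apply $\pi_\#$ to $\tau$ and start a deterministic two-stack program. On input $1^nw$, this program ends in `accept` if $w[n]=\top$. Otherwise it ends in `gate` with $w[n]$ on the first stack.

**Lemma IV.1.** Let $w\in\Omega$ and $t_n=\frac35\,2^{-n}$. Consider runs from `start`.

1. Every $t\in(-1,1)\setminus\{0\}$ lies in an open interval $I$ such that one instruction sequence applies to all of $\operatorname{int}J_w\times I$. It ends in `accept`, or in `gate` with first register in some $\operatorname{int}J_{w[n]}$. For $t<0$ it ends in `accept`.
2. If $\xi\in J_w$ and $w[n]\ne\top$, the unique maximal run from $(\xi,t_n)$ ends in `gate` with first register in $J_{w[n]}$.
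3. If $\xi$ is in the collar of $J_w$ and $t<0$, the unique maximal run from $(\xi,t)$ is finite and ends in `check`.

*Proof.* In part 1, use the first instruction if $t<0$. If $t>0$, double until the value first exceeds $1/3$, and then use the third instruction. All tests on $\tau$ in `start` hold strictly, so they hold near $t$.

In part 2, the guards force exactly $n$ doublings, followed by the third instruction.

In part 3, the machine pops $w$. The register then lies in none of the three intervals $\pi_\sigma([0,1])$, so no instruction applies. ∎

### B. Constrained set

The constraints will force trajectories to simulate the machine. Exploration needs sets with interior, so we represent each register by an interval that the controller may enlarge but never shrink.

Let $k=5$. Add two modes, `relay` and `load`, and number all modes $0,\dots,Q$. A position *has mode $q$* if it equals
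$$(h,\ l_1,\ r_1,\ l_2,\ r_2+4q),\qquad h\in[-6,9],\quad l_i,r_i\in[-1,1].$$
It is *high* if $h\ge8$. Write $I_i=[l_i,r_i]$. For any position, $h$ denotes its first coordinate and $t$ its fourth. Put
$$P=[-6,9]\times[-6,6]^3\times[-6,4Q+6],\qquad H=P\cap\{h\le6\}.$$

The set $C$ is the union of the following *cells* of states $(a,b)$. Every inclusion of intervals also requires the smaller interval to be nonempty.

| Cell | $a$ | $b$ | Conditions |
|---|---|---|---|
| base | in $H$ | in $P$ | none |
| accept | `accept` | in $H$ | none |
| one per instruction | mode $q$ | high, mode $q'$ | $I_i(a)\subseteq G_i$ and $\varphi_i(I_i(a))\subseteq I_i(b)$ for $i=1,2$ |
| load | `load` | high, `start` | $I_1(a)\subseteq I_1(b)$ and $t(a)\in I_2(b)$ |
| relay | `relay` | high, `load` | $I_1(a)\subseteq I_1(b)$ and $\lvert t(b)-t(a)\rvert\le\frac18$ |
| gate | `gate` | high, `relay` | $I_1(a)\subseteq I_1(b)$ and $\lvert t(b)-\frac{7-h(a)}2\rvert\le\frac18$ |

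For a computable scheme, all cells are rational polytopes. If $h(a)>6$, only the cells belonging to the mode of $a$ are available.

The gate cell is the only one that ties $h(a)$ to another coordinate. To certify a high `gate` position, exploration has to move $t$ from positive to negative values. On the way it meets every child of the word stored in $I_1$.

### C. Pairs that remain unexplored

**Lemma IV.2 (Tracking).** Let $(p_j,p_{j+1})\in C$ for all $j\ge0$. Suppose $p_0$ is high with mode `load`, and let $\xi\in I_1(p_0)$. Then some run from $(\texttt{start},\xi,t(p_0))$ is infinite or ends in a terminal mode. In the latter case, some $p_j$ is high, has that mode, and contains the final first register in $I_1(p_j)$.

*Proof.* The position $p_1$ is high with mode `start`, and $(\xi,t(p_0))\in I_1(p_1)\times I_2(p_1)$. Until a terminal mode occurs, each step uses an instruction cell. Its instruction applies to the tracked registers and sends them into the intervals of the next position, which is high. ∎

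Together with Lemma IV.1(3), this has the following consequence.

**(★)** Let $(a,b,c)\in Z^*(f)$, where $c$ is high with mode `load` and $t(c)<0$. Then $I_1(c)$ misses the collar of $J_w$. So if $I_1(c)$ has a point at distance less than $\gamma\lambda_w$ from $J_w$, then $I_1(c)\subseteq J_w$.

Define
$$F_w=\{(a,b,c):\ (a,b)\in\text{gate cell},\ (b,c)\in\text{relay cell},\ I_1(c)\subseteq J_w,\ t(c)<0\}.$$

**Lemma IV.3.** Let $K\subseteq Z^*(f)$ be disjoint from $F_w$. For $z=(a,b,c)\in F_w$, write $e=-t(c)$.

1. If $e\ge2\lambda_w/\kappa$, then $\hat f_K(z)\not\subseteq C$.
2. If $e<2\lambda_w/\kappa$ and $0<s\le e$, then $\hat f_K(z)$ contains a state whose second position is $c$ with $t(c)$ replaced by $s$.
3. No pair of $\Phi(K)$ has as its first position a high `gate` position whose interval $I_1$ meets $J_w$.

*Proof.* Write $\lambda=\lambda_w$. First, we show that every $z'=(a',b',c')\in K\cup D$ satisfies
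$$\|z'-z\|\ge\gamma\lambda\quad\text{or}\quad t(c')\ge0.\tag{2}$$
The gate and relay conditions give $(7-h(a))/2\le t(c)+\frac14$, so $h(a)>6.5$. If (2) fails, then $h(a')>6$, so $z'\notin D$ and $z'\in K\subseteq Z^*(f)$. Distinct modes are at distance at least $2$, so $a'$ has mode `gate`. Hence $(a',b')$ lies in the gate cell and $(b',c')$ in the relay cell. Now (★) gives $z'\in F_w$, a contradiction.

For part 1, (2) and $\gamma\ge2/\kappa$ give $\|z'-z\|\ge2\lambda/\kappa$ on $K\cup D$. Since $L-\sqrt3\ge\sqrt6\,\kappa$, Lemma II.1 yields $B(f(z),2\lambda)\subseteq\hat f_K(z)$. Raising $l_1(c)$ by $2\lambda$ destroys the inclusion $I_1(b)\subseteq I_1(c)$. As $b$ is high with mode `relay`, the resulting state is outside $C$.

For part 2, take $\nu$ on the axis of $t$. Define $g=f+\theta\chi\psi\nu$, where
$$\theta=\frac{e+s}{e},\qquad \chi(z')=\Big(1-\frac{\|z'-z\|}{\gamma\lambda}\Big)_+,\qquad \psi(z')=\min\{e,(-t(c'))_+\}.$$
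By (2), $g=f$ on $K\cup D$. Also $|g-f|\le\sqrt2\,e<2$. Almost everywhere,
$$Dg=(Df+\theta\chi\,\nu\nabla\psi)+\theta\psi\,\nu\nabla\chi .$$
The first term has norm at most $\sqrt3$ by (1), because $0\le\theta\chi\le2$. The second has norm at most
$$2\cdot\frac{2\lambda}{\kappa}\cdot\frac1{\sqrt2}\cdot\frac{\sqrt6}{\gamma\lambda}=\frac{4\sqrt3}{\kappa\gamma}\le\sqrt6\,\kappa .$$
Thus $g\in\mathcal F(K)$, and $g(z)$ is the required state.

For part 3, such a pair $(a,b,c)$ lies in $Z^*(f)$. It therefore uses the gate and relay cells, and $t(c)\le-\frac14$. By (★) it belongs to $F_w$. Since $\frac14>\gamma\lambda\ge2\lambda/\kappa$, part 1 excludes it from $\Phi(K)$. ∎

**Proposition IV.1.** If $w\notin W_\alpha$, then $Z_\alpha\cap F_w=\emptyset$.

*Proof.* We use induction on $\alpha$. There is a child $w'\ne\top$ of $w$ such that neither $w$ nor $w'$ lies in any $W_\beta$ with $\beta<\alpha$. So $K=\bigcup_{\beta<\alpha}Z_\beta$ misses both $F_w$ and $F_{w'}$.

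Suppose $z\in Z_\alpha\cap F_w$. Lemma IV.3(1) forces $e<2\lambda_w/\kappa$. Choose $n$ with $w[n]=w'$ and $t_n\le e$. By Lemma IV.3(2), $\operatorname{proj}Z_\alpha$ contains a state whose second position $p_0$ is high with mode `load`, and satisfies $I_1(p_0)\subseteq J_w$ and $t(p_0)=t_n$.

The zone $Z_\alpha$ is feasible under $f$. Hence $p_0$ extends to an infinite sequence whose consecutive triples all lie in $Z_\alpha$. By Lemmas IV.2 and IV.1(2), one of its positions is high with mode `gate` and has $I_1$ meeting $J_{w'}$. This contradicts Lemma IV.3(3) for $w'$. ∎

### D. Pairs that belong to every equilibrium

Fix an equilibrium $E$, and let $S=\operatorname{proj}E$. By Lemma II.2(3), $H^3\subseteq E$. Let $O$ be the connected component of $\operatorname{int}(S\cap(P\times P))$ that contains the origin.

Call a position $b$ *good* if $(b,c)\in O$ for some $c$. The good positions form an open, path-connected subset of $\operatorname{int}P$ containing $0$.

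**Lemma IV.4.** Let $(a,b)$ lie in a cell other than the gate cell.

1. If $(b,c)\in O$, then $(a,b,c)\in E$.
2. If $(a,b)$ is interior to that cell and $b$ is good, then $(a,b)\in O$. In particular, $a$ is good.

*Proof.* Lemma II.2(2) gives $H\times O\subseteq E$. Moving $h(a)$ to $0$ keeps $(a,b)$ in its cell, leaves $f(a,b,c)$ unchanged, and ends in $H\times O$. Applying Lemma II.2(2) to this segment proves part 1.

The states covered by part 2 form an open set, which lies in $S\cap(P\times P)$ by part 1. Each of them is joined to the origin within this set. First move $h(a)$ to $0$, which reaches the interior of the base cell. Then move $a$ to $0$, and finally move $b$ to $0$ through good positions. Hence the set lies in $O$. ∎

A position with a mode is *regular* if $8<h<9$ and all $l_i,r_i\in(-1,1)$. It *carries* $w$ if $l_1<r_1$ and $I_1\subseteq\operatorname{int}J_w$.

Let $\Sigma_w$ consist of the pairs $(a,b,c)$ for which $(a,b)$ is interior to the gate cell, $(b,c)$ is interior to the relay cell, and $c$ carries $w$. Its projection $V_w$ consists of the interior states of the gate cell whose second position carries $w$. Both sets are open and convex. Every regular `gate` position $a$ carrying $w$ is the first position of a state in $V_w$: enlarge $I_1$ slightly and take $t(b)=(7-h(a))/2$.

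**Proposition IV.2.** If $w\in W$, then $\Sigma_w\subseteq E$ and $V_w\subseteq O$.

*Proof.* We use induction on the least $\alpha$ with $w\in W_\alpha$. By the induction hypothesis, every regular `gate` position carrying a child of $w$ is good.

First, let $c$ be a regular `load` position that carries $w$ and has $t(c)\ne0$. Lemma IV.1(1) gives a finite sequence of open rectangles, beginning with $\operatorname{int}J_w\times I$. Each but the last lies in the guard of an instruction that maps it onto the next.

Choose a compact rectangle inside each one. The first should contain $I_1(c)\times\{t(c)\}$ in its interior, and each later one should contain the image of its predecessor in its interior. With $h=8.5$, these rectangles define regular positions following $c$, and consecutive positions form interior states of load or instruction cells.

The last position is good. In mode `gate` this is the induction hypothesis, and in mode `accept` it is Lemma IV.4(2) with $b=0$. Applying Lemma IV.4(2) backwards shows that $c$ is good.

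Next, let $V$ be the set of interior states $(b,c)$ of the relay cell with $c$ carrying $w$. By Lemma IV.4(2), those with $t(c)\ne0$ lie in $O$. They are dense in $V$ and $S$ is closed, so $V\subseteq S$. Since $V$ is open and convex, $V\subseteq O$.

Finally, $f(\Sigma_w)\subseteq V\subseteq O$. The set $\Sigma_w$ contains a pair with $h(a)=5.5$ and $t(b)=t(c)=3/4$, and this pair lies in $H\times O\subseteq E$. Lemma II.2(2) gives $\Sigma_w\subseteq E$, so $V_w\subseteq S$. The state of the same pair is interior to the base cell and has a good second position, so it lies in $O$. As $V_w$ is open and convex, $V_w\subseteq O$. ∎

### E. Exact length and complexity

The two propositions give the lower bounds. The next one matches them.

**Proposition IV.3.** For every polyhedral instance, the exploration length is at most $\omega_1^{CK}$, and the rational pairs of $Z_\infty$ form a $\Pi^1_1$ set.

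*Proof.* Enumerate the rational open balls $B_i$ in the space of pairs. For a set $K$ of pairs and a set $A\subseteq\mathbb N$, define
$$N(K)=\{i:B_i\cap K\ne\emptyset\},\quad K_A=(C\times\mathcal U)\setminus\bigcup_{i\notin A}B_i,\quad \Psi(A)=N(\Phi(K_A)).$$
The operator $\Psi$ is monotone. Since $K_{N(K)}=\overline K$ for $K\subseteq C\times\mathcal U$, its stages are the sets $N(Z_\alpha)$.

Regard a sequence $\mathbf g=(g_j)$ in $\mathcal F(K_A)$ as the model $z\mapsto\{g_j(z):j\in\mathbb N\}$. Then $Z^*(\mathbf g)$ is compact and contains $\Phi(K_A)$. Equality holds when the sequence is dense for locally uniform convergence. Therefore
$$i\in\Psi(A)\iff B_i\cap Z^*(\mathbf g)\ne\emptyset\ \text{ for every sequence }\mathbf g\text{ in }\mathcal F(K_A).\tag{3}$$

Code $\mathbf g$ by rational approximations to its values at rational pairs. We check that the conditions in (3) are arithmetical in $A$ and this code.

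* The Lipschitz and prior conditions can be tested at rational pairs.
* Agreement with $f$ on $K_A$ says that the effectively compact sets $K_A\cap\{|g_j-f|\ge1/m\}$ are all empty.
* By compactness, $Z^*(\mathbf g)=\bigcap_mY_m$, where $Y_0=C\times\mathcal U$ and $Y_{m+1}=\{z\in Y_0:g_j(z)\in\operatorname{proj}Y_m\text{ for all }j\}$. These sets are uniformly effectively compact relative to the code. Their intersection meets $B_i$ exactly when it meets some closed rational ball inside $B_i$.

Emptiness of an effectively compact set is semidecidable. So (3) is a $\Pi^1_1$ relation, and Spector's theorem applies. It shows that $N(Z_\infty)$ is $\Pi^1_1$ and equals $N(Z_{\omega_1^{CK}})$. Both claims follow, because $z$ lies in a closed set $K$ exactly when $i\in N(K)$ for every $B_i\ni z$. ∎

**Theorem IV.1 (Length and complexity).** For every $L_0>\sqrt3$, there is a finite union $C\subseteq\mathbb R^{10}$ of rational polytopes such that, for every rational $L\ge L_0$:

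1. The exploration length of the five-axis double integrator is exactly $\omega_1^{CK}$.
2. The set of rational pairs in $Z_\infty$ is $\Pi^1_1$-complete.

If arbitrary compact sets $C$ are allowed, the exploration length can exceed any given countable ordinal.

*Proof.* Use the computable scheme of Section IV-A. From $w$, compute a rational pair $z_w\in\Sigma_w$ with high first position. Then $z_w\in F_w$.

By Propositions IV.1 and IV.2, $z_w\in Z_\infty$ if and only if $w\in W$. Moreover, $w\in W\setminus W_\alpha$ implies $z_w\in Z_\infty\setminus Z_\alpha$. With Proposition IV.3, this proves parts 1 and 2.

Well-founded trees have arbitrarily large countable ranks, so for every countable $\alpha$ some scheme has $W\ne W_\alpha$. This scheme is computable from an oracle $A\subseteq\{0,1\}^*$. Implement a query by two instructions whose guards are the closures of $\bigcup_{y\in A}J_y$ and $\bigcup_{y\notin A}J_y$. No other code interval meets $J_y$ or its collar, so exactly one of the two applies on $J_y$. The proofs of Propositions IV.1 and IV.2 allow compact guards, and they give $Z_\alpha\ne Z_\infty$. ∎

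An algorithm other than SEE might still approximate the equilibrium. The next theorem excludes this.

**Theorem IV.2 (No convergent algorithm).** Fix a rational $L>\sqrt3$ and $\delta<1/2$. No algorithm, given a five-axis polyhedral instance with $\operatorname{vol}Z^*(f)>0$, always outputs rationals $\rho_1,\rho_2,\dots$ with
$$\limsup_j\,|\rho_j-\operatorname{recall}(Z_\infty)|\le\delta .$$

*Proof.* Take $L_0=L$. Given $w$, add to $C$ the cell
$$a\in[-M,6]\times[-6,6]^3\times[-6,4Q+6],\qquad b\text{ high with mode }\texttt{gate},\quad I_1(b)\subseteq J_w .$$
This adds no state with $h(a)>6$ and no state in $P\times P$. The proofs in Sections IV-C and IV-D therefore remain valid. The proof of Lemma IV.4(1) also covers the new cell.

Call a pair of $Z^*(f)$ *new* if $h(a)<-6$. All other pairs lie in $P^3$.

If $(a,b,c)$ is new, then $(b,c)$ lies in the gate cell. Applying (★) one step later gives $I_1(c)\subseteq J_w$, so $(b,c)\in\overline{V_w}$. Conversely, every state of $V_w$ with high first position extends to a pair of $\Sigma_w$ whose last position has $t<0$. The sequence of positions built in Proposition IV.2 then leads to `accept` and to the origin, whether or not $w\in W$. So this state lies in $\operatorname{proj}Z^*(f)$.

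Up to a null set, the new pairs are therefore those with $a$ in the added box, $h(a)<-6$, $b$ high, and $(b,c)\in V_w$. Their volume is $(M-6)v_w$, for a rational $v_w>0$ computable from $w$. Fix a rational $\eta\in(0,\frac12-\delta)$, and compute $M$ so that the new pairs have recall at least $1-\eta$.

If $w\in W$, Proposition IV.2 and Lemma IV.4(1) put almost all new pairs in $Z_\infty$. If $w\notin W$, Proposition IV.1 and Lemma IV.3(3) put none there. Hence $w\in W$ if and only if $\rho_j>1/2$ for all large $j$. This condition is arithmetical, and $W$ is not. ∎

The same proof excludes algorithms that take any fixed finite number of nested limits.

## V. Convergence with a Safety Margin

We return to the general setting of Section II-A. For $\varepsilon\ge0$, let
$$\Phi^\varepsilon(K)=Z^*\big(\hat f_K+B(0,\varepsilon)\big).$$
This operator is monotone and has compact values. Define $Z^\varepsilon_\alpha$ and $Z^\varepsilon_\infty$ as in Definition II.1.

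**Theorem V.1 (Convergence for almost every margin).**

1. If $0\le\varepsilon<\varepsilon'$, then $Z^{\varepsilon'}_\infty\subseteq Z^\varepsilon_j$ for some finite $j$.
2. For all but countably many $\varepsilon$, the zones $Z^\varepsilon_j$ converge to $Z^\varepsilon_\infty$ in Hausdorff distance.

*Proof.* Let $K=\bigcup_{j<\omega}Z^\varepsilon_j$. By the Arzelà–Ascoli theorem, the sets $\mathcal F(Z^\varepsilon_j)$ are compact for locally uniform convergence. They decrease to $\mathcal F(K)$. So for some $j$, each member of $\mathcal F(Z^\varepsilon_j)$ is within $\varepsilon'-\varepsilon$ of a member of $\mathcal F(K)$, uniformly on $C\times\mathcal U$. On that set,
$$\hat f_{Z^\varepsilon_j}+B(0,\varepsilon)\subseteq\hat f_K+B(0,\varepsilon').$$
It follows that $\Phi^{\varepsilon'}(K)\subseteq Z^\varepsilon_{j+1}\subseteq K$. Transfinite induction gives $Z^{\varepsilon'}_\alpha\subseteq Z^\varepsilon_{j+1}$ for all $\alpha$, which proves part 1.

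For each rational open ball $B_i$, let $\varepsilon_i=\sup\{\varepsilon:Z^\varepsilon_\infty\cap B_i\ne\emptyset\}$. Suppose $\varepsilon$ is none of these numbers. If $B_i$ meets $Z^\varepsilon_\infty$, then it meets $Z^{\varepsilon'}_\infty$ for some $\varepsilon'>\varepsilon$. By part 1 it meets some $Z^\varepsilon_j$. The increasing union of the $Z^\varepsilon_j$ is therefore dense in the compact set $Z^\varepsilon_\infty$, which proves part 2. ∎

In particular, a margin drawn uniformly from any interval gives convergence with probability one. Taking $\varepsilon=0$ in part 1 gives a guarantee for unmodified SEE: it covers the least equilibrium of each positive margin after finitely many iterations.

## VI. Discussion

### A. Scope of the counterexamples

The finite-space results of [1] are unaffected. So is its Theorem IV.3, which says that an iteration that changes nothing has reached an equilibrium. What fails is the passage from monotonicity to convergence, because $\Phi$ need not preserve increasing limits.

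Our examples use nonconvex constrained sets and a large action range. They also use exact coincidences between boundaries, and Theorem V.1 shows that failure of convergence is exceptional among margins. They need no tuning of $L$, since each construction works on a whole half-line of Lipschitz constants.

### B. Discretization and function approximation

For the known double integrator with polyhedral constraints, $Z^*(f)$ is the decreasing limit of computable polyhedral sets [6]. Theorem IV.2 then implies that no algorithm produces zones whose volumes are computable and converge to that of $Z_\infty$ on all polyhedral instances. This covers grid refinement and the function approximation proposed in [1, Sec. VI-C]. Any convergence theorem for such methods must restrict the instances or change the target.

### C. Dimension

One axis suffices for non-convergence, while our $\Pi^1_1$-completeness proof uses five. We do not know the least number of axes for which Theorem IV.1 holds.

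## VII. Conclusion

In continuous spaces, the equilibrium between the feasible zone and the uncertain model can be far larger than anything a safe explorer reaches. For double integrators with polyhedral constraints, its worst-case exploration length is exactly $\omega_1^{CK}$, membership in it is $\Pi^1_1$-complete, and no algorithm approximates its recall in the limit. Adding a random margin makes the corresponding equilibrium the limit of SEE almost surely.

## References

[1] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636, 2026.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *Proc. ICML*, 2015.

[3] M. Turchetta, F. Berkenkamp, and A. Krause, "Safe exploration in finite Markov decision processes with Gaussian processes," in *Proc. NeurIPS*, 2016.

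[4] E. Bıyık, J. Margoliash, S. R. Alimo, and D. Sadigh, "Efficient and safe exploration in deterministic Markov decision processes with unknown transition models," arXiv:1904.01068, 2019.

[5] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[6] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[7] P. Saint-Pierre, "Approximation of the viability kernel," *Appl. Math. Optim.*, vol. 29, 1994.

[8] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[9] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theor. Comput. Sci.*, vol. 132, 1994.

[10] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," arXiv:1802.06575, 2018.

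[11] O. Bournez, "Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy," *Theor. Comput. Sci.*, vol. 210, 1999.

[12] K. R. Apt and G. D. Plotkin, "Countable nondeterminism and random assignment," *J. ACM*, vol. 33, 1986.

[13] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967, ch. 16.

[14] C. Spector, "Inductively defined sets of natural numbers," in *Infinitistic Methods*. Pergamon, 1961, pp. 97–102.
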